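# The Price of Order Independence in Learning From Interpretation Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro and Inoue make the logic program learned from state transitions independent of the ordering of variables and transitions by returning all prime rules. We determine how large the output of any deterministic learner with this independence has to be. Suppose that transitions over $n$ atoms can be realized with $s$ rules, where $n^2\le s\le 2^n$. Then $2^{\Theta(\sqrt{n\log s}\,\log(2n/\log s))}$ rules are sufficient and, in the worst case, necessary. The upper bound is attained by an order-independent form of a known covering algorithm. The lower bound needs no complexity assumption and holds for complete transition tables. If tables may be incomplete, it also holds for learners that invent atoms and use recursion and negation under the well-founded semantics. On complete tables with $s=n^2$, such learners still need $2^{\Omega(n^{1/3}\log n)}$ rules. This gives a Boolean function with an $n^2$-term DNF whose symmetric AND/OR/NOT circuits, of any depth, obey the same lower bound. If all rules must be prime, the worst case for $s=n^2$ is $2^{(1+o(1))n}$.

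**Keywords:** Boolean networks, learning from interpretation transition, order independence, predicate invention, symmetric circuits, Inductive Logic Programming

## 1 Introduction

Learning from interpretation transition (LFIT) [10] explains the observed steps of a dynamical system by a normal logic program. The program is meant to be read, for instance as a list of conditions that activate a gene. It should therefore be small. It should also be determined by the observations, so that listing the genes in another order does not change the explanation.

Ribeiro and Inoue [16] pursue both aims. They identify dependence on orderings as the main weakness of earlier LFIT algorithms, and remove it by learning the *complete prime NLP*, the set of all minimal consistent rules. Later work extends this target to multi-valued systems and other update semantics [15]. The target can be very large: a single head can have $\Omega(3^n/n)$ prime rules [5], which exceeds the $O(2^n)$ bound stated in Theorem 6 of [16]. The algorithm PRIDE [14] returns only a covering subset of these rules, but its choices depend on an ordering again. This leaves a basic question. If a small program explains the data, can a learner return a small program without depending on any ordering?

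We show that it cannot in general, and we determine the cost up to a constant factor in the exponent. With logarithms in base two, let

$$\Lambda(n,s)=\sqrt{n\log s}\cdot\log\frac{2n}{\log s}.$$

For $n^2\le s\le 2^n$, the best order-independent learner returns $2^{\Theta(\Lambda(n,s))}$ rules in the worst case over data that $s$ rules explain. Predicate invention and negation, the usual means of shortening a learned program [4], do not improve this bound. Even when the whole transition table is given, they leave a cost of $2^{\Omega(n^{1/3}\log n)}$ for $s=n^2$. Insisting on prime rules raises the exponent from about $\sqrt n$ to $n$.

The upper bound builds on proper learning of DNF formulas. Bshouty [3] introduced the underlying frequent-literal argument, and Alekhnovich *et al.* [1] used it to learn DNF by DNF in subexponential time. Hellerstein *et al.* [9] proved the *seed lemma* and derived a covering algorithm from it. Our algorithm is theirs with all seeds used simultaneously. The main contribution here is the lower bounds, which show that this simple method is optimal.

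For invented atoms we use the support method for symmetric circuits [12, 2, 6], together with a back-and-forth argument. That method is known to give large lower bounds for majority, but majority has no small DNF. For functions with small constant-depth circuits, the separations from symmetric circuits that we know of are quasi-polynomial, such as those given by polylogarithmic thresholds [7]. The new step is to construct functions that have a small DNF and still force a symmetric program to count. A related effect is known for linear programs, where requiring symmetry can cost a quasi-polynomial factor [11]. The proofs are collected in the appendix.

## 2 Background

Let $\mathcal B$ be a set of $n$ atoms. A *state* is a set $I\subseteq\mathcal B$, and $lit(I)$ is the set of the $n$ literals true in $I$. A *body* $b$ is a set of literals with no complementary pair. It *matches* $I$ if $b\subseteq lit(I)$. A rule $R$ has a head $h(R)$ and a body, whose positive and negative atoms form the sets $b^+(R)$ and $b^-(R)$.

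A *flat* normal logic program (NLP) is a set $P$ of rules over $\mathcal B$. We write $|P|$ for its number of rules, and $T_P(I)$ for the set of heads of its rules that match $I$.

A set $E$ of *transitions* consists of pairs $(I,J)$ of states, with at most one $J$ for each $I$. It is *complete* if every state occurs as an $I$. A flat NLP *realizes* $E$ if $T_P(I)=J$ for all $(I,J)\in E$. We write $s(E)$ for the least number of rules in such a program.

**Definition 1 (Consistency and primality [16]).** *For an atom $A$, let $Pos_A$ contain the states $I$ with $(I,J)\in E$ and $A\in J$, and let $Neg_A$ contain those with $A\notin J$. A body is **consistent** for $A$ if it matches no state of $Neg_A$. The rule $A\leftarrow b$ is **prime** if $b$ is consistent for $A$ and no proper subset of $b$ is. A **prime NLP** is a flat NLP of prime rules that realizes $E$.*

To allow intermediate concepts, we separate the next state from the current one.

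**Definition 2 (Extended NLP).** *Let $\mathcal B'=\{A'\mid A\in\mathcal B\}$, and let $\mathcal H$ be a finite set of **invented atoms**. An **extended NLP** is a set of ground rules with heads in $\mathcal B'\cup\mathcal H$ and bodies over $\mathcal B\cup\mathcal H$. It **realizes** $E$ if, for every $(I,J)\in E$, the well-founded model of $P\cup I$ makes $A'$ true for $A\in J$ and false for $A\notin J$.*

We use Van Gelder's description of this model [17]. Put

$$\Phi_I(S,M)=I\cup\{h(R)\mid R\in P,\ b^+(R)\subseteq S,\ b^-(R)\cap M=\emptyset\}.\tag{1}$$

Let $M_0=\emptyset$, and let $M_{j+1}$ be the least fixpoint of $S\mapsto\Phi_I(S,M_j)$. An atom is true if it belongs to $M_j$ for all large $j$, and false if it lies outside $M_j$ for all large $j$. For stratified programs this is the standard model. Flat NLPs are the case $\mathcal H=\emptyset$, with $A$ written for $A'$ in heads.

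## 3 Order-Independent Learning

A *learner* maps a list of transitions to a program that realizes them. An implementation stores the atoms in positions $1,\dots,n$. Presenting the atoms in another order amounts to replacing $E$ by $\pi E$, for a permutation $\pi$ of $\mathcal B$, and translating the output back by $\pi^{-1}$.

**Definition 3 (Order independence).** *A deterministic learner $\mathcal L$ is **order independent** if its output depends only on the set $E$, and $\mathcal L(\pi E)=\pi\mathcal L(E)$ for every permutation $\pi$ of $\mathcal B$. For extended NLPs, equality is required only up to a renaming of the invented atoms.*

No limit is placed on time or memory. The algorithm of [16] is order independent in this sense.

**Definition 4 (Symmetric program).** *Let $Aut(E)$ be the group of permutations $\pi$ with $\pi E=E$. A **lift** of $\pi$ to $P$ is a permutation of the atoms that acts as $\pi$ on $\mathcal B$ and $\mathcal B'$, permutes $\mathcal H$, and maps $P$ onto itself. The program $P$ is **symmetric** for $E$ if every $\pi\in Aut(E)$ has a lift.*

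**Theorem 1 (Order independence and symmetry).** *The output of an order-independent learner on $E$ is symmetric for $E$. Conversely, for each of the classes of prime, flat and extended NLPs, some order-independent learner always returns a smallest symmetric program of that class that realizes $E$.*

*Example 1.* Let $E$ be complete, and let $a$ become true exactly when $p,q,r$ do not all have the same value. No other atom ever becomes true. Three rules suffice: $a\leftarrow p\wedge\neg q$, $a\leftarrow q\wedge\neg r$ and $a\leftarrow r\wedge\neg p$. They choose a cyclic order that the data do not contain. A symmetric flat NLP needs six rules.

## 4 The Size of Symmetric Programs

By Theorem 1, a lower bound for symmetric programs applies to every order-independent learner. In the statements below, $c>0$ is an absolute constant and $n$ is sufficiently large.

**Theorem 2 (Flat programs).** *For every $s$ with $n^2\le s\le2^n$ there is a complete set $E$ with $s(E)\le s$ such that every symmetric flat NLP realizing $E$ has at least $2^{c\Lambda(n,s)}$ rules.*

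In the construction, a rule must certify that several blocks of atoms are active by naming one true atom in each. An active block may contain one false atom. A few choices of representatives cover every pattern of false atoms, but a symmetric program that contains one choice must contain them all.

### 4.1 Predicate Invention

One invented atom per block would make the programs for Theorem 2 small. The next theorem shows that invention gives no such help in general.

**Theorem 3 (Extended programs).** *In each of the following cases there is a set $E$, not complete, with $s(E)\le s$ such that every symmetric extended NLP realizing $E$ has at least $Q$ rules:*

1. *$n^2\le s\le2^n$ and $Q=2^{c\Lambda(n,s)}$;*
2. *$5\le s<\sqrt n$ and $Q=2^{cs\log n}$.*

Here the observed states have either few false atoms or few true atoms. A small program tells them apart by sampling. A symmetric program has to count.

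For complete tables the intermediate states must be classified too, and then sampling fails. We therefore add a chain of local constraints that forces a gap. Each link doubles a difference between two counts, so that only two distant values remain possible at the end. The chain is arranged so that its local structure is the same in both cases.

**Theorem 4 (Extended programs on complete tables).** *There is a complete set $E$ with $s(E)\le n^2$ such that every symmetric extended NLP realizing $E$ has at least $2^{cn^{1/3}\log n}$ rules.*

A circuit for a Boolean function $f$ is *symmetric* if every permutation of the variables that preserves $f$ extends to an automorphism of the circuit.

**Corollary 1 (DNF versus symmetric circuits).** *There is a Boolean function of $n$ variables that has a DNF with at most $n^2$ terms, and whose symmetric circuits of unbounded fan-in AND, OR and NOT gates have $2^{\Omega(n^{1/3}\log n)}$ gates, whatever their depth.*

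### 4.2 Prime Rules

Without symmetry, primality is free: each rule can be replaced by a prime rule that subsumes it. With symmetry it becomes the dominant cost.

**Theorem 5 (Prime programs).** *Every $E$ has a symmetric prime NLP with at most $s(E)^2\binom n{\lfloor n/2\rfloor}$ rules. There is a complete set $E$ with $s(E)\le n^2$ for which every symmetric prime NLP has at least $2^{n-O(n\log\log n/\log n)}$ rules.*

### 4.3 Approximate Independence

One might accept some dependence on the ordering, provided that most rules reappear from run to run. This also fails.

**Theorem 6 (Instability of small programs).** *Let $E$ and $Q$ be as in Theorem 3. Consider any learner, possibly randomized, that returns a flat NLP of at most $q$ rules under every ordering of $E$. Run it twice independently, with uniformly random orderings of the atoms and transitions. The probability that the two outputs share a rule matching the source of some transition of $E$ is at most $q^2/Q$.*

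## 5 Algorithm

For a set $U$ of states and a body $F$, let $U[F]$ be the set of states in $U$ that $F$ matches. For nonempty $U$, let $lgg(U)=\bigcap_{I\in U}lit(I)$ be its least general generalization [13].

**Definition 5 (Seed [9]).** *Let $U\subseteq Pos_A$. A body $F$ is a **seed** for $U$ if $U[F]\ne\emptyset$ and $lgg(U[F])$ is consistent for $A$.*

The next lemma is due to Hellerstein *et al.*, up to the constant. We include a proof of the form we use.

**Lemma 1 (Seed lemma [9]).** *If $s(E)\le s$, every nonempty $U\subseteq Pos_A$ has a seed with at most $\rho=\min\{n,\ s-1,\ \lfloor\sqrt{8n\ln s}\rfloor\}$ literals.*

Algorithm 1 uses all short seeds in the same round, so it never breaks a tie. It does not need to know $s$.

**Algorithm 1** SeedCover($E$): order-independent covering

```
INPUT:  a set B of atoms and a set E of transitions
OUTPUT: a flat NLP P that realizes E

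 1: P := ∅
 2: for each A ∈ B do
 3:     U := Pos_A;  j := 0
 4:     while U ≠ ∅ do
 5:         N := { lgg(U[F]) | F is a seed for U and |F| ≤ j }
 6:         if N = ∅ then j := j + 1
 7:         else
 8:             P := P ∪ { A ← b | b is inclusion-minimal in N }
 9:             remove from U every state matched by a body of N
10: return P
```

Table 1 shows a run on a complete table in which $p$ becomes true from exactly the states $pq$, $pqr$, $r$ and $qr$. There is no seed for $j=0$, and one round with $j=1$ finishes. The complete prime NLP would also contain the redundant rule $p\leftarrow q\wedge r$.

**Table 1.** Execution of SeedCover for the head $p$

| $F$ | $U[F]$ | $lgg(U[F])$ | Outcome |
|---|---|---|---|
| $\emptyset$ | $pq,\ pqr,\ r,\ qr$ | $\emptyset$ | inconsistent |
| $p$ | $pq,\ pqr$ | $p\wedge q$ | added |
| $\neg p$ | $r,\ qr$ | $\neg p\wedge r$ | added |
| $q$ | $pq,\ pqr,\ qr$ | $q$ | inconsistent |
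| $\neg q$ | $r$ | $\neg p\wedge\neg q\wedge r$ | subsumed |
| $r$ | $pqr,\ r,\ qr$ | $r$ | inconsistent |
| $\neg r$ | $pq$ | $p\wedge q\wedge\neg r$ | subsumed |

**Theorem 7 (Correctness and complexity).** *SeedCover is order independent and its output realizes $E$. Let $s\ge\max\{1,s(E)\}$, and let $S=\sum_{i\le\rho}2^i\binom ni$ with $\rho$ as in Lemma 1. The output has at most $nS$ rules, and the running time is polynomial in $n$, $|E|$ and $S$. We have $nS=2^{O(s\log n)}$, and $nS=2^{O(\Lambda(n,s))}$ when $n^2\le s\le2^n$. If $E$ is complete, the bodies for $A$ mention only atoms on which the next value of $A$ depends.*

## 6 Evaluation

Our evaluation is analytical. Theorem 7 matches Theorem 2 and both cases of Theorem 3, up to the constant in the exponent. Table 2 compares the three classes of programs for $s=n^2$.

**Table 2.** Worst-case number of rules of the best order-independent learner when $s(E)\le n^2$

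| Output | Complete $E$ | Arbitrary $E$ |
|---|---|---|
| Prime NLP | $2^{(1+o(1))n}$ | $2^{(1+o(1))n}$ |
| Flat NLP | $2^{\Theta(\sqrt n\log^{3/2}n)}$ | $2^{\Theta(\sqrt n\log^{3/2}n)}$ |
| Extended NLP | between $2^{\Omega(n^{1/3}\log n)}$ and $2^{O(\sqrt n\log^{3/2}n)}$ | $2^{\Theta(\sqrt n\log^{3/2}n)}$ |

On the system of Theorem 5, the complete prime NLP has at least $2^{n-o(n)}$ rules, while SeedCover returns $2^{O(\sqrt n\log^{3/2}n)}$. In exchange, SeedCover needs all transitions at once, and its rules need not be prime.

The lower bounds concern highly symmetric systems, and this is necessary. Closing a smallest program under $Aut(E)$ always gives a symmetric program with at most $|Aut(E)|\cdot s(E)$ rules.

## 7 Conclusion and Future Work

Compactness and order independence conflict in LFIT. For $n^2\le s\le 2^n$, the worst-case cost of independence is $2^{\Theta(\Lambda(n,s))}$ rules. A simple covering algorithm attains it, and predicate invention under the well-founded semantics does not lower it on arbitrary data.

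For extended programs on complete tables, we have not closed the gap between the exponents $1/3$ and $1/2$. Our lower bounds also do not cover programs with counting aggregates, or programs that break symmetry by having several stable models. Finally, it would be useful to attain the size of Theorem 7 with a learner that processes one transition at a time.

## A Appendix

Every lower-bound construction has a distinguished atom $a$. A *positive* state $I$ contributes the transition $(I,\{a\})$, and a *negative* state contributes $(I,\emptyset)$. Atoms not mentioned in a construction do not affect this classification. All permutations that we use fix these atoms and $a$.

We use one covering fact repeatedly.

**(C)** *If a random body matches each state of a set $U$ with probability at least $\gamma>0$, then some $\lceil n/\gamma\rceil$ of its possible values together match all of $U$.*

Indeed, that many independent samples miss a given state with probability at most $e^{-n}$, and $|U|\le2^n$.

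### A.1 Proof of Theorem 1

*Proof.* If $\pi\in Aut(E)$, then $\mathcal L(E)=\mathcal L(\pi E)$ equals $\pi\mathcal L(E)$ up to a renaming of invented atoms. This renaming, together with $\pi$, is a lift.

Conversely, choose one set $E_0$ in each orbit of transition sets under the permutations of $\mathcal B$. Choose a smallest symmetric program $P_0$ of the required class that realizes $E_0$. One exists, because the complete prime NLP is symmetric and belongs to all three classes. Define $\mathcal L(\pi E_0)=\pi P_0$. If $\pi E_0=\sigma E_0$, then $\sigma^{-1}\pi\in Aut(E_0)$, so $\pi P_0$ and $\sigma P_0$ agree up to a renaming of invented atoms. Hence $\mathcal L$ is order independent. □

### A.2 Proof of Theorem 2

*Proof.* Put $L=\log s$, $t=\lceil3\sqrt{n/L}\rceil$ and $d=\lfloor(n-1)/t\rfloor$. Then $3\le t\le4\sqrt{n/L}$, and $d\ge\sqrt{nL}/8$ for large $n$. Take $d$ disjoint blocks of $t$ atoms, none containing $a$.

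In a given state, call a block *empty* if it has no true atom, *active* if it has at most one false atom, and *mixed* otherwise. A state is positive if some block is mixed or all blocks are active. All other states are negative.

**A small program.** Take all rules $a\leftarrow x\wedge\neg y\wedge\neg z$ with $x,y,z$ distinct atoms of one block. They match exactly the states with a mixed block. Their number is at most $dt^3/2\le8n^2/L\le s/2$.

Next consider a body made of one positive literal from each block. It is consistent, since every negative state has an empty block. A uniformly random such body matches a given state whose blocks are all active with probability at least

$$(1-1/t)^d\ge4^{-d/t}\ge4^{-L/9}=s^{-2/9}.$$

By (C), $\lceil ns^{2/9}\rceil\le s/2$ such rules match all these states. So $s(E)\le s$.

**Symmetric programs.** Let $I$ have exactly one false atom in each block. A flat NLP realizing $E$ has a rule $R$ with head $a$ that matches $I$. The set $b^+(R)$ contains no whole block. It also meets every block. Otherwise, making that block empty in $I$ would give a negative state still matched by $R$.

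Thus $b^+(R)$ meets each block in a nonempty proper subset, which has at least $t$ images under the permutations of that block. The blocks can be permuted internally and independently within $Aut(E)$. A symmetric program therefore has at least $t^d$ rules. Finally, $\log t\ge\frac12\log(2n/L)$, so $d\log t\ge\Lambda(n,s)/16$. □

### A.3 A Lemma for Theorems 3 and 4

We adapt the support method [12, 2] to programs with recursion and negation. It rests on the following consequence of [8, Theorem 5.2B].

**(G)** *Let $|\Omega|=m>8$ and $1\le k\le m/4$. Every subgroup of $Sym(\Omega)$ of index less than $\binom mk$ contains $Alt(\Omega\setminus X)$ for some $X$ with $|X|<k$.*

Let $\Omega$ be a disjoint union of *sorts* $\Omega_j$, each of size at least $\max\{9,4k\}$, and let $G=\prod_jSym(\Omega_j)$. Call $X\subseteq\Omega$ *small* if it has fewer than $k$ elements in each sort. Suppose that every atom of $\mathcal B$ is a symbol with a small set of indices from $\Omega$, that $a$ has no index, and that $G$ acts on $\mathcal B$ by renaming indices.

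A *back-and-forth system* for two states $I_1,I_2$ is a set $\mathcal F$ of sort-preserving partial injections of $\Omega$ with small domains. It must contain the empty map and satisfy two conditions.

- **(F1)** If $\varphi\in\mathcal F$ is defined on all indices of $A\in\mathcal B$, then $A\in I_1$ if and only if $\varphi(A)\in I_2$.
- **(F2)** For every $\varphi\in\mathcal F$ and every small $Y$, there is $\psi\in\mathcal F$ with domain $Y$ such that $\varphi\cup\psi$ is a partial injection. There is also such a $\psi$ with range $Y$.

**Lemma 2.** *Suppose that $I_1,I_2$ have a back-and-forth system. Let $P$ be an extended NLP to which every $g\in G$ has a lift, with $|P|<\min_j\binom{|\Omega_j|}k$. Then $a'$ has the same value in the well-founded models of $P\cup I_1$ and $P\cup I_2$.*

*Proof.* **Supports.** Let $v$ be a rule of $P$ or the head of one. The pairs $(g,\hat g)$, where $\hat g$ is a lift of $g$, form a group that maps onto $G$. The orbit of $v$ under this group has at most $|P|$ elements. Hence

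$$G_v=\{g\in G\mid\text{some lift of }g\text{ fixes }v\}$$

has index at most $|P|$ in $G$, and $G_v\cap Sym(\Omega_j)$ has index at most $|P|$ in $Sym(\Omega_j)$. By (G), there is a small $X$ with $\prod_jAlt(\Omega_j\setminus X)\subseteq G_v$. Call any such $X$ a *support* of $v$.

For $v\in\mathcal B$, a support is any small set that contains its indices. In both cases, if $X$ supports $v$ and $\hat g$ lifts $g$, then $gX$ supports $\hat gv$. Call the remaining atoms *idle*: they lie outside $\mathcal B$ and head no rule.

**A relation.** Write $v_1\approx v_2$ if there are $g\in G$, a lift $\hat g$ and a support $X$ of $v_1$ such that $\hat gv_1=v_2$ and $g|_X\in\mathcal F$. Also let any two idle atoms be related.

The *children* of a head are the rules with that head. The children of a rule are its positive and its negative body atoms, regarded as two different kinds. We claim that if $v_1\approx v_2$, each child of either one is related to a child of the other of the same kind.

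Let $g,\hat g,X$ witness $v_1\approx v_2$, and put $\varphi=g|_X$. Idle children are paired by $\hat g$. Let $x$ be another child of $v_1$, with support $Y$. By (F2), choose $\psi$ with domain $Y$. The map $\varphi\cup\psi$ leaves at least two elements of each sort unassigned. It therefore extends to some $g_1\in G$ that has the same sign as $g$ on each sort.

Now $g^{-1}g_1$ fixes $X$ pointwise and is even on each sort. So it has a lift $\theta$ that fixes $v_1$. The lift $\hat g\theta$ of $g_1$ maps $v_1$ to $v_2$, and maps $x$ to a child of $v_2$ of the same kind. Since $g_1|_Y=\psi$, we have $x\approx\hat g\theta x$.

For a child $y$ of $v_2$ with support $Y$, choose $\psi$ with range $Y$ and construct $\hat g\theta$ in the same way. Then $(\hat g\theta)^{-1}y$ is a child of $v_1$ supported by the domain of $\psi$, so it is related to $y$. This proves the claim.

**Evaluation.** Call two sets of atoms $S_1,S_2$ *aligned* if $x\approx y$ implies $x\in S_1\Leftrightarrow y\in S_2$. Suppose that $(S_1,S_2)$ and $(N_1,N_2)$ are aligned. We show that the sets $\Phi_{I_1}(S_1,N_1)$ and $\Phi_{I_2}(S_2,N_2)$ of (1) are aligned.

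For atoms of $\mathcal B$ this is (F1). Idle atoms belong to neither set. Let $x\approx y$ be heads, and suppose that a rule $R_1$ derives $x$. By the claim, $R_1\approx R_2$ for some rule $R_2$ with head $y$. Each positive or negative body atom of $R_2$ is related to one of the same kind in $R_1$, so $R_2$ derives $y$. The converse is symmetric.

The empty sets are aligned. By induction, so are all stages of the least fixpoint computations, and hence all corresponding sets $M_j$. Finally $a'\approx a'$, because $a'$ is either idle or supported by $\emptyset$. □

### A.4 Proof of Theorem 3

*Proof.* Let $t=n-1$ and $\mathcal B=\{a,u_1,\dots,u_t\}$, and put $L=\log s$. Set $k=\lfloor\sqrt{nL}/10\rfloor$ in case 1 and $k=\lfloor(s-1)/2\rfloor$ in case 2. Put $\kappa=2k$. In both cases $k\ge2$ and $\kappa\le t/4$.

The atom $a$ is false in every source state. The positive states are those with exactly $\kappa$ false atoms $u_i$. The negative states are those with exactly $\kappa$ true atoms $u_i$.

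**A small program.** Any body of $\kappa+1$ positive literals $u_i$ is consistent. In case 2 we have $(\kappa+1)^2\le s^2\le t$, so we can take $\kappa+1\le s$ disjoint such bodies. The $\kappa$ false atoms of a positive state miss one of them.

In case 1, a uniformly random such body matches a given positive state with probability

$$\prod_{i=0}^{\kappa}\Big(1-\frac\kappa{t-i}\Big)\ge\Big(1-\frac{4\kappa}{3t}\Big)^{\kappa+1}\ge e^{-3\kappa^2/t}\ge s^{-1/4}.$$

Here we used $1-x\ge e^{-3x/2}$ for $0\le x\le1/3$, and $3\kappa^2/t\le0.15L$. By (C), $\lceil ns^{1/4}\rceil\le s$ rules suffice.

**Symmetric programs.** Use the single sort $\Omega=\{1,\dots,t\}$, whose permutations all preserve $E$. Let $I_1$ be positive and $I_2$ negative. Let $\mathcal F$ contain the partial injections $\varphi$ with small domain such that $u_i\in I_1\Leftrightarrow u_{\varphi(i)}\in I_2$. Condition (F1) holds by definition. Condition (F2) holds because each state has at least $2k$ true and at least $2k$ false atoms $u_i$.

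A program realizing $E$ distinguishes $I_1$ from $I_2$. If it is symmetric, Lemma 2 shows that it has at least $\binom tk\ge(t/k)^k$ rules. In case 1, $k\ge\sqrt{nL}/20$ and $t/k\ge8\sqrt{n/L}$, which gives at least $2^{\Lambda(n,s)/40}$. In case 2, $k\ge s/3$ and $t/k\ge\sqrt n$, which gives at least $2^{(s\log n)/6}$. □

### A.5 Proof of Theorem 4 and Corollary 1

*Proof.* **Parameters.** Let $M=2^h$ be the largest power of two with $36M^2\le n$. Put

$$k=\lfloor M^{2/3}/16\rfloor,\qquad\kappa=4k,\qquad K=\lceil M/h\rceil.$$

For large $n$ we have $k\ge3$, $K\ge\kappa$ and $M>2\kappa$. Set $K_{-1}=K_0=\dots=K_{h-2}=K$ and $K_{h-1}=K_h=\kappa$. Take sorts $\Omega_0,\dots,\Omega_h$ of sizes

$$t_i=2K_{i-1}+K_i+2^i.$$

Each $t_i$ is at least $K$. Their sum $N$ is at most $3K(h+1)+2M\le6M\le\sqrt n$.

Besides $a$, we use the following atoms:

- $u_x$ for each $x\in\Omega$;
- $e_{xy}$ for $x\in\Omega_i$ and $y\in\Omega_{i+1}$, where $0\le i<h$;
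- $p_{xy}$ for each unordered pair of distinct $x,y\in\Omega_h$.

This makes at most $1+N+\binom N2\le n$ atoms. Call an element $x$ true or false according to $u_x$, and regard the true atoms $e_{xy}$ as edges.

**The system.** A state is *regular* if it satisfies four conditions.

1. If $e_{xy}$ is true, then $x$ is false and $y$ is true.
2. Each true element of $\Omega_i$, for $i\ge1$, has exactly one neighbour in $\Omega_{i-1}$.
3. Each false element of $\Omega_i$, for $i<h$, has exactly two neighbours in $\Omega_{i+1}$.
4. The atom $p_{xy}$ is true if and only if $x$ or $y$ is true.

Let $f_i$ be the number of false elements of $\Omega_i$ in a regular state. Counting edges gives $t_i-f_i=2f_{i-1}$ for $i\ge1$. With $z_i=(f_i-K_i)/2^i$, this equation becomes

$$z_i=1-z_{i-1}.$$

Since $z_0$ is an integer, so is $z_h$. We have $f_h=\kappa+Mz_h$ and $0\le f_h\le3\kappa+M$. As $M>2\kappa$, it follows that $z_h\in\{0,1\}$.

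Both values occur. Given $z_h\in\{0,1\}$, let the $z_i$ alternate between $0$ and $1$, and choose $f_i=K_i+2^iz_i$ false elements in $\Omega_i$. The equation $t_i-f_i=2f_{i-1}$ then lets us assign two true elements of $\Omega_i$ to each false element of $\Omega_{i-1}$, using each exactly once.

If $z_h=0$, then $\Omega_h$ has exactly $\kappa$ false elements. If $z_h=1$, it has exactly $2\kappa$ true elements. Declare a state negative if it is regular with $z_h=1$, and positive otherwise. This defines a complete set $E$, which is preserved by $G=\prod_iSym(\Omega_i)$.

**A small program.** Take rules with head $a$ and all bodies of the following forms, where differently named indices are distinct:

1. $e_{xy}\wedge u_x$ and $e_{xy}\wedge\neg u_y$;
2. $u_y\wedge\bigwedge_x\neg e_{xy}$ for $y\notin\Omega_0$, and $e_{x_1y}\wedge e_{x_2y}$;
3. $\neg u_x\wedge\bigwedge_{y\ne y_0}\neg e_{xy}$ for $x\notin\Omega_h$ and $y_0$ in the next sort, and $e_{xy_1}\wedge e_{xy_2}\wedge e_{xy_3}$;
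4. $u_x\wedge\neg p_{xy}$ and $p_{xy}\wedge\neg u_x\wedge\neg u_y$.

These rules match exactly the states that are not regular. There are at most $N^4/6+O(N^3)$ of them.

Next choose $2\kappa+1$ disjoint pairs in $\Omega_h$, and form the body of their atoms $p_{xy}$. A regular state matched by this body has more than $2\kappa$ true elements in $\Omega_h$. So the body is consistent. If the pairs are chosen uniformly at random, the body misses a given regular state with $z_h=0$ with probability at most

$$(2\kappa+1)(\kappa/t_h)^2\le3\kappa^3/M^2\le3/64.$$

By (C), $2n$ such rules match all these states. Thus $s(E)\le n^2/6+O(n^{3/2})\le n^2$.

**Symmetric programs.** Let $I_1$ and $I_2$ be regular states with $z_h=0$ and $z_h=1$. In both graphs, every connected component is of one of these kinds:

- an isolated true element of $\Omega_0$;
- an isolated false element of $\Omega_h$;
- for each $i<h$, a star with a false centre in $\Omega_i$ and two true leaves in $\Omega_{i+1}$.

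These kinds occur $t_0-f_0\ge2K$ times, $f_h\ge\kappa$ times and $f_i\ge K_i$ times, respectively. So each kind occurs at least $\kappa=4k$ times in each state.

Consider isomorphisms from a union of components of $I_1$ onto a union of components of $I_2$ that preserve sorts, truth values and edges. Let $\mathcal F$ consist of their restrictions to small sets. Condition (F1) is immediate for the atoms $u_x$ and $e_{xy}$, and it follows from condition 4 for $p_{xy}$.

For (F2), let $\varphi\in\mathcal F$ have domain $X$, and let $Y$ be small. Restrict an isomorphism defining $\varphi$ to the components that meet $X$. A kind involves at most two sorts, so a small set meets fewer than $2k$ components of each kind. Hence $X\cup Y$ meets fewer than $4k$. The isomorphism therefore extends to the components that meet $Y$, and its restriction to $Y$ is the required $\psi$. The version with range $Y$ is symmetric.

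By Lemma 2, a symmetric extended NLP realizing $E$ has at least

$$\binom Kk\ge(16M^{1/3}/h)^k=2^{\Omega(n^{1/3}\log n)}$$

rules, because $M=\Theta(\sqrt n)$. This proves Theorem 4.

**Circuits.** Let $f$ be the indicator function of the positive states. The small program is a DNF for $f$. Given a symmetric circuit for $f$ with $m$ gates, introduce an invented atom for each internal gate. An AND or NOT gate gives one rule, and an OR gate gives one rule per incoming wire. One more rule derives $a'$ from the output. The resulting program realizes $E$ and has $O((m+n)^2)$ rules. Every $g\in G$ has a lift to it, so Lemma 2 gives the stated bound on $m$. □

### A.6 Proof of Theorem 5

*Proof.* **Upper bound.** Take a flat NLP with $s=s(E)$ rules that realizes $E$, and replace each rule by a prime rule that subsumes it. Say that $A\leftarrow b$ *covers* a pair $(I,A)$ with $I\in Pos_A$ if $b$ matches $I$.

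Let $O$ be an orbit of such pairs under $Aut(E)$. Some rule $R_O$ of the program covers at least $|O|/s$ pairs of $O$. Every rule in the orbit $W$ of $R_O$ is prime and covers equally many. The bodies of the prime rules that cover one pair $(I,A)$ form an antichain of subsets of $lit(I)$. Sperner's theorem and double counting give

$$|W|\cdot\frac{|O|}s\le|O|\binom n{\lfloor n/2\rfloor}.$$

By transitivity, $W$ covers all of $O$. There are at most $s$ distinct rules $R_O$. The union of their orbits is the required program.

**Lower bound.** Put $t=2\lfloor(\log n)/2\rfloor$ and $d=\lfloor(n-1)/t\rfloor$. Take $d$ disjoint blocks of $t$ atoms, none containing $a$. A state is positive if all block atoms are true, or if some block has at least $t/2$ but fewer than $t$ true atoms. All other states are negative. One rule for each such pattern of one block, and one further rule, give $s(E)\le d2^t+1\le n^2$.

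A body that matches the positive state $\mathcal B$ contains only positive literals. If it has at least $t/2$ atoms in every block, it is consistent. If it has fewer in some block, make the other atoms of that block false and leave everything else true. The resulting state is negative and is matched.

So the prime bodies that match $\mathcal B$ consist of exactly $t/2$ atoms from each block. They form one orbit under the permutations within blocks. A symmetric prime NLP must contain all of them, and their number is

$$\binom t{t/2}^d\ge\Big(\frac{2^t}{t+1}\Big)^d=2^{n-O(n\log\log n/\log n)}.\qquad\square$$

### A.7 Proof of Theorem 6

*Proof.* Use the notation of A.4. Let $R$ belong to a flat NLP realizing $E$, and suppose that it matches a source state. Then its head is $a$ and that state is positive. Hence $R$ has at most $\kappa$ negative and at most $t-\kappa$ positive literals on the atoms $u_i$.

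It also has more than $\kappa$ positive ones. Otherwise we could extend them to $\kappa$ true atoms that avoid the negative literals, and $R$ would match a negative state. The orbit of $R$ under $Aut(E)$ therefore has at least $\binom t\kappa\ge\binom tk\ge Q$ elements.

Under uniformly random orderings, the distribution of the output, translated back to the original atoms, is invariant under $Aut(E)$. All rules in the orbit of $R$ thus occur with the same probability, and these probabilities sum to at most $q$. So $R$ occurs in the second output with probability at most $q/Q$. Summing over the at most $q$ relevant rules of the first output proves the theorem. □

### A.8 Proof of Lemma 1

*Proof.* Fix at most $s$ consistent bodies that together match $Pos_A$, and fix a real $w\ge0$. Starting from $F=\emptyset$, we extend $F$ while keeping $U[F]\ne\emptyset$. Call one of the fixed bodies *live* if it matches a state of $U[F]$. At least one body is always live. Let $D=lgg(U[F])$.

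*Case 1: some live body $b$ has $|b\setminus D|\le w$.* Add $b\setminus D$ to $F$ and stop. The new set $U[F]$ is nonempty, and $b$ matches all its states. Its $lgg$ contains $b$ and is therefore consistent. So $F$ is a seed.

*Case 2: every live body has more than $w$ literals outside $D$.* Some literal $l\notin D$ then belongs to more than a fraction $w/(2n)$ of the live bodies. Since $l\notin D$, some state of $U[F]$ satisfies $\bar l$. Add $\bar l$ to $F$ and repeat. The bodies containing $l$ are no longer live.

With $w=0$, Case 2 occurs at most $s-1$ times, so $|F|\le s-1$. For $s\ge2$ and $w=\sqrt{2n\ln s}$, the number $j$ of occurrences satisfies $1\le se^{-jw/(2n)}$. Then $j\le w$ and $|F|\le2w=\sqrt{8n\ln s}$. In all cases $|F|\le n$. □

### A.9 Proof of Theorem 7

*Proof.* **Correctness.** Every added rule is consistent, and every state removed from $U$ is matched by an added rule. A round with $N\ne\emptyset$ removes at least one state. By Lemma 1, $j$ never exceeds $\rho$. So there are at most $|E|+n$ rounds per head, and the output realizes $E$.

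**Order independence.** Every step is defined in terms of sets. By induction on the rounds, the run for the head $\pi A$ on $\pi E$ has the values $\pi U$, $\pi N$ and $j$ whenever the run for $A$ on $E$ has $U$, $N$ and $j$. The output on $\pi E$ is therefore $\pi P$.

**Size and time.** Once a body $F$ has served as a seed, $U[F]$ is empty and stays empty. Each of the $S$ bodies of size at most $\rho$ thus contributes at most one rule per head. A round takes time polynomial in $n$, $|E|$ and $S$.

Since $\rho<s$, we have $nS\le n(2n+1)^{s-1}=2^{O(s\log n)}$. Now let $n^2\le s\le2^n$ and $L=\log s$. Then $\rho\le\min\{n,3\sqrt{nL}\}$ and $\log S\le\rho\log(2en/\rho)$. The last expression increases with $\rho$ on $(0,n]$. If $3\sqrt{nL}\le n$, this gives $\log S\le3\Lambda(n,s)$. Otherwise $n<3\Lambda(n,s)$ and $\log S\le n\log(2e)$. In both cases $nS=2^{O(\Lambda(n,s))}$.

**Irrelevant atoms.** Let $E$ be complete, and call an atom *irrelevant* if the next value of $A$ does not depend on it. The set $Neg_A$ is closed under flipping irrelevant atoms, and initially so is $U$.

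Suppose that this holds at the start of a round. Split a seed as $F_1\cup F_2$, where $F_2$ contains its literals on irrelevant atoms. Then $F_1$ is also a seed, $lgg(U[F_1])$ mentions no irrelevant atom, and

$$lgg(U[F_1\cup F_2])=lgg(U[F_1])\cup F_2.$$

The minimal members of $N$ therefore mention no irrelevant atom. Removing the states that they match keeps $U$ closed under the flips, and the claim follows by induction. □
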